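# The Horizon-Dependence of the Simulation Lemma: Polylogarithms and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Yang showed that $O(1)$ episodes of a finite Markov decision process (MDP) suffice to evaluate all of its non-stationary policies, however long the horizon $H$. We ask how precise a model this task needs. With $S$ states and total reward at most $1$, let $\kappa$ be the largest factor by which a relative error in the transition probabilities is amplified in the value of a non-stationary policy. We prove that $\kappa=\Theta(\log H/S)^{S-2}$ for $S$ up to a constant multiple of $\log H$, and that $\kappa=\Theta(\min\{(SH)^{1/3},\sqrt H\})$ once $S$ exceeds a constant multiple of $\log^2H$. For MDPs of fixed size, it follows that evaluating all policies takes $\Theta(\log\log H)$ bits of storage, $\Theta(\log\log H)$ episodes under pure differential privacy, and $\Theta(\log^{2S-4}H)$ sampled transitions when no transition is rare. We also obtain a tight tradeoff between length and width for the coin problem.

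## 1 Introduction

Model-based reinforcement learning (RL) rests on simulation lemmas, which convert errors in a model into errors in values. Their dependence on the horizon $H$ decides how well a long-horizon environment must be learned.

Li, Wang and Yang [LWY21] proved that a number of episodes independent of $H$ suffices to build an oracle that estimates the value of *every* non-stationary policy. An episode contains $H$ transitions, however, and their analysis makes full use of them. In the generative model, it asks for each probability $P$ to within about $\sqrt{P/H}$.

That precision is necessary for policies with memory, which can count the outcomes of $H$ coin flips. At the other extreme, stationary policies tolerate a relative error of order $1/S$ at every horizon [ZJD22]. The policies of [LWY21] lie in between: they see a clock, but their only memory is the state of the MDP. This leads to the following question.

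> *How precisely must an MDP be known in order to evaluate all of its non-stationary policies?*

### 1.1 Our Results

Let $\kappa(S,H)$ be the least number such that, in MDPs with $S$ states and total reward at most $1$, a relative error $\delta$ in the transition probabilities changes no policy's value by more than $\kappa(S,H)\delta$.

**Theorem 1.1** (Summary of Theorems 4.4, 5.2 and 5.5). *There is an absolute constant $C$ such that*

$$
\kappa(S,H)=\begin{cases}\Theta\left(\dfrac{\ln H}{S}\right)^{S-2}&\text{if }3\le S\le(\ln H)/20,\\[2mm] \Theta\left(\min\{(SH)^{1/3},\sqrt H\}\right)&\text{if }\min\{S,\sqrt H\}\ge C\ln^2H.\end{cases}
$$

Thus each additional state costs one logarithm at first. The amplification is $H^{o(1)}$ exactly when $S=o(\log H)$, and the familiar $\sqrt H$ is reached only with $\Omega(\sqrt H)$ states. Between the two ranges we do not determine $\kappa$, and our bounds give only $H^{\Omega(1)}\le\kappa\le(SH)^{1/3}$.

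Theorem 1.1 determines the horizon-dependence of three other costs of the oracle.

**Theorem 1.2** (Informal version of Theorems 6.1–6.3). *Fix $S\ge6$, a number of actions $A\ge2S$ and a small accuracy. An oracle for all non-stationary policies needs, in the worst case:*

1. *$\Theta(\log^{2S-4}H)$ queries to a generative model, if rewards are known and nonzero probabilities are at least a small constant;*
2. *$\Theta(\log\log H)$ bits of storage;*
3. *$\Theta(\log\log H)$ episodes, if it is released under pure differential privacy.*

Our bounds also apply to the *coin problem*, in which a read-once branching program must distinguish coins with heads probabilities $\frac12\pm\beta$. For widths between $C\log^2(1/\beta)$ and $1/\beta$, we show that the optimal product of width and length is $\Theta(\beta^{-3})$ (Corollary 6.4).

### 1.2 Related Work

**Simulation lemmas.** The argument of Kearns and Singh [KS02] gives $\kappa=O(H)$. The law of total variance, as used in [AMK13], gives $\kappa=O(\sqrt H)$. Wang et al. [WDYK20] cover all MDPs of fixed size by $\mathrm{poly}(H)$ models, which we reduce to $\mathrm{polylog}(H)$.

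Two horizon-free bounds are closest to our question. Zhang, Ji and Du [ZJD22] show that multiplying transition probabilities by $e^{\pm\delta}$ multiplies the value of a stationary policy by $e^{\pm4S\delta}$. Zhou et al. [ZZFD26] show that the *optimal* value function has expected total deviation at most $2S$ along an episode. Their proof uses monotonicity in time, which the value function of a general policy lacks. The potential in our Lemma 4.2 is a probability-weighted relative of theirs.

**The coin problem.** Brody and Verbin [BV10] proved that programs of constant width $w$ and length $n$ detect only inverse polylogarithmic biases. Steinberger [Ste13] found the optimal exponent $w-2$; see also [SVW14]. Our exponent $S-2$ for fixed $S$ is the counterpart of that theorem, and Lemma 4.3 uses the collision and restriction ideas of these works.

We improve their $O(\log n)^{w-2}$ to $O(1+\log n/w)^{w-2}$. For polynomially small bias, this raises the resulting width lower bound from $\Omega(\log n/\log\log n)$ to $\Omega(\log n)$. Rossman [Ros15] proved an analogous improvement for formulas. The formulas in Section 5.1 are essentially those of [OW07, Ama09, BV10].

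Braverman, Garg and Zamir [BGZ21] discovered a threshold at bias $n^{-1/3}$. For bias $n^{-c}$, width $O(\log n)$ suffices when $c<1/3$, by recursive majority, and polynomial width is necessary when $c>1/3$. This determines the logarithm of the width up to constant factors. To our knowledge, the tight tradeoff for the width itself is new. It needs a recursion that loses only a constant factor over all its levels together.

## 2 Preliminaries

**Notations.** Throughout, $S\ge3$ and $H\ge16$. We write $\Theta(x)^k$ for a quantity between $(cx)^k$ and $(Cx)^k$, with absolute constants $c,C>0$.

**MDPs and Policies.** An MDP $M$ has $S$ states, $A$ actions, a time-invariant kernel $P$, an initial distribution $\mu$, mean rewards $r(s,a)\in[0,1]$ and horizon $H$. A *policy* $\pi$ picks an action $\pi_h(s)$ for each step $h$ and state $s$. Its value $V_M^\pi$ is its expected total reward. An *$\epsilon$-oracle* estimates $V^\pi_M$ within $\epsilon$ for all $\pi$ simultaneously.

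A randomized Markov policy is a mixture of policies, since its action at each $(h,s)$ can be drawn in advance. So if its values in two MDPs differ by $\gamma$, then some policy's values differ by at least $\gamma$.

All MDPs satisfy the following assumption, as in [LWY21].

**Assumption 2.1** (Bounded Total Reward). Rewards are nonnegative, and under every policy they sum to at most $1$ almost surely. In particular, the mean rewards sum to at most $1$ along every feasible trajectory.

**Relative Error.** Distributions $p,q$ are *$\delta$-close* if $|p(x)-q(x)|\le\delta\min\{p(x),q(x)\}$ for all $x$. Two MDPs are $\delta$-close if their rewards agree and their initial distributions and corresponding kernel rows are $\delta$-close. They then have the same feasible trajectories. Formally, $\kappa(S,H)$ is the supremum of $|V^\pi_M-V^\pi_{\widehat M}|/\delta$ over all $A$, all $\delta>0$, all $\delta$-close pairs and all policies.

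**Chains.** A *chain* of width $w$ and length $n$ is a time-inhomogeneous Markov chain $X_0,\dots,X_n$, with $X_0$ fixed and at most $w$ states at each time. It carries rewards $r_t(\cdot)\in[0,1]$, and its payoff $Y=\sum_tr_t(X_t)$ is at most $1$ almost surely. An MDP and a policy define a chain of width $S$ and length $H$, whose first step samples from $\mu$.

Let $V_t(s)$ be the expected reward from time $t$ on, starting at $s$. Put $m_t(s)=\Pr[X_{t-1}=s]$, and let $d_t(s)$ be the mean absolute deviation of $V_t(X_t)$ given $X_{t-1}=s$. Define

$$e_t=\sum_sm_t(s)d_t(s).$$

The *variation* of the chain is $\sum_te_t$. It is subadditive in the rewards.

A chain is *terminal* if $r_t=0$ for $t<n$. A terminal chain *has sinks* if two of its $w$ states are absorbing, with payoffs $0$ and $1$.

## 3 Technical Overview

**Two Budgets.** Sensitivity to relative errors is controlled by the variation $\sum md$, summed over all times and states. The usual variance argument bounds $\sum md^2$. Comparing two independent runs, which meet at a state with probability $m^2$, also bounds $\sum m^2d$. Hölder's inequality then gives the cube root.

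**Few States.** Revealing half of the randomness creates bottlenecks at which the chain loses a state. Paying for the longest stretch between bottlenecks would cost $\log H$ per state. We instead bound the variation on arbitrary sets of steps. Long stretches are rare, so the induction charges little for them.

**Attaining the Cube Root.** Hölder's inequality is tight only if $m$ and $d$ are comparable and nearly constant. We therefore want a random walk on $N\approx(SH)^{1/3}$ sites whose law stays almost uniform, although only $S$ sites may be occupied at once. We simulate the walk in a small moving window and keep the remaining mass on increasingly coarse grids. A quadratic B-spline is exactly the sum of eight splines of half its width, and this identity supplies a schedule for the window.

## 4 Perturbation Analysis for Non-Stationary Policies

### 4.1 Variation of Markov Chains

We begin by relating perturbations to variation.

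**Lemma 4.1.** *Consider two chains with the same rewards and with $\delta$-close kernels $P_t,\widehat P_t$. Suppose that for every $\lambda\in[0,1]$, the chain with kernels $P^\lambda_t=(1-\lambda)P_t+\lambda\widehat P_t$ has variation at most $K$. Then the two expected payoffs differ by at most $\delta K$.*

*Proof.* With $m_t$ and $V_t$ computed under $P^\lambda$,

$$\frac{d}{d\lambda}\mathbb E[Y]=\sum_{t,s}m_t(s)\sum_{s'}(\widehat P_t-P_t)(s'\mid s)\,V_t(s').$$

Each row of $\widehat P_t-P_t$ sums to zero, so we may subtract from $V_t$ its conditional mean given $s$. Since $|\widehat P_t-P_t|\le\delta P^\lambda_t$, the inner sum is at most $\delta d_t(s)$ in absolute value. Integrate over $\lambda$. ∎

The next lemma gives the cube-root bound.

**Lemma 4.2.** *A chain of width $w$ and length $n$ has variation at most $\min\{(wn)^{1/3},\sqrt n\}$.*

*Proof.* Put $W_t=V_t(X_t)$ and

$$\overline W_t=\mathbb E[W_t\mid X_{t-1}]=W_{t-1}-r_{t-1}(X_{t-1}).$$

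The differences $W_t-\overline W_t$ are the martingale increments of $Y$. Hence

$$\sum_{t,s}m_t(s)d_t(s)^2\le\operatorname{Var}(Y)\le\tfrac14.\tag{1}$$

The bound $\sqrt n$ follows by Cauchy–Schwarz.

Now take an independent copy of the chain, denoted by primes, and condition on $(X_{t-1},X'_{t-1})=(s,s')$. By Jensen's inequality, the conditional mean of $|W_t-W_t'|$ is at least $|\overline W_t-\overline W_t'|$. When $s=s'$, that bound is zero, but Jensen's inequality applied to the second copy alone gives the bound $d_t(s)$. Therefore

$$\mathbb E|W_t-W'_t|\ge\mathbb E|W_{t-1}-W'_{t-1}|-2\,\mathbb E[r_{t-1}(X_{t-1})]+\sum_sm_t(s)^2d_t(s).$$

Summing over $t$ and using $\mathbb E|W_n-W_n'|\le2\,\mathbb E[r_n(X_n)]$ gives

$$\sum_{t,s}m_t(s)^2d_t(s)\le2\,\mathbb E[Y]\le2.\tag{2}$$

There are at most $wn$ pairs $(t,s)$, and $md=(md^2)^{1/3}(m^2d)^{1/3}\cdot1$. By Hölder's inequality, (1) and (2), the variation is at most $(wn/2)^{1/3}$. ∎

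For small widths we prove a bound that does not involve the length at all.

**Lemma 4.3.** *Let $k\ge0$ be an integer and $\alpha\in(0,1]$. Consider a terminal chain that either has width $k+2$, or has sinks and width $k+3$. For every set $T$ of steps,*

$$\sum_{t\in T}e_t\le K_k|T|^\alpha,\qquad\text{where }K_k=2(8/\alpha)^k.$$

*Proof.* We use induction on $k$, separately for each of the two classes. Recall that $\mathbb E|W-\mathbb EW|\le2\,\mathbb E|W-c|$ for every constant $c$.

*Base case.* For width $2$, let $a_t\le b_t$ be the extreme values of $V_t$. Then $a_t$ is nonincreasing and $b_t$ is nondecreasing. Taking $c=a_t$ at the lower state and $c=b_t$ at the upper state gives

$$e_t\le2(a_{t-1}-a_t)+2(b_t-b_{t-1}).$$

For width $3$ with sinks, take $c$ to be the value of the non-sink state at time $t$. Then $e_t$ is at most twice the probability of entering a sink at step $t$. In both cases $\sum_te_t\le2$.

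*Random maps.* Let $k\ge1$, and let $w$ be the width. By appending a step outside $T$, we may assume $Y\in\{0,1\}$. By adding unreachable states, we may assume there are exactly $w$ states at every time.

For each $t$ and $s$, draw two independent successors of $s$. Name them $f_t^+(s)$ and $f_t^-(s)$ so that $V_t(f_t^+(s))\ge V_t(f_t^-(s))$. With independent uniform signs $\sigma_t$, the recursion $X_t=f_t^{\sigma_t}(X_{t-1})$ generates the chain.

Let $I_t$ indicate that at least one of $f_t^\pm$ is not injective. If $I_t=0$, the nonnegative numbers $V_t(f_t^+(s))-V_t(f_t^-(s))$ sum to zero over $s$, so they all vanish. Jensen's inequality now gives

$$e_t\le\mathbb E\left[V_t(f_t^+(X_{t-1}))-V_t(f_t^-(X_{t-1}))\right]=2\,\mathbb E[I_t\sigma_tY].\tag{3}$$

*Bottlenecks.* Condition on all the maps. List the steps $t\in T$ with $I_t=1$ in order, and assign them alternately to $T_1$ and $T_2$. For each $t\in T_2$, designate a sign whose map is not injective, and call $t$ a *cut* if $\sigma_t$ is that sign. These events are independent and have probability $1/2$.

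Condition also on $(\sigma_t)_{t\in T_2}$. The sequence formed by $X_0$, the states $X_t$ at the cuts, and $Y$ is a terminal chain of width $w-1$. It has sinks if the original chain does. Each of its steps corresponds to a block $Q$ of original steps. Let $\xi_Q$ be the increment of its value function over $Q$.

For $t\in T_1\cap Q$, the sign $\sigma_t$ is independent of the state before $Q$, and it affects $Y$ only through the state after $Q$. So, conditionally,

$$\mathbb E[\sigma_tY]=\mathbb E[\sigma_t\xi_Q]\le\mathbb E|\xi_Q|.$$

Let $n_j$ count the blocks containing at least $j$ elements of $T_1$. The induction hypothesis gives, still conditionally,

$$\sum_{t\in T_1}\mathbb E[\sigma_tY]\le\sum_{j\ge1}\ \sum_{Q:\,|Q\cap T_1|\ge j}\mathbb E|\xi_Q|\le K_{k-1}\sum_{j\ge1}n_j^\alpha.$$

In a block counted by $n_j$, the $j-1$ elements of $T_2$ that follow its first element of $T_1$ are not cuts. Hence $\mathbb E[n_j]\le2^{1-j}|T|$. By concavity,

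$$\sum_j\mathbb E[n_j^\alpha]\le\frac{|T|^\alpha}{1-2^{-\alpha}}\le\frac2\alpha|T|^\alpha.$$

The same argument applies with $T_1$ and $T_2$ exchanged. Together with (3), this yields $\sum_{t\in T}e_t\le(8/\alpha)K_{k-1}|T|^\alpha$. ∎

### 4.2 Implications for MDPs

To apply Lemma 4.3, we must turn running rewards into terminal payoffs without raising the exponent. We use the observation behind Lemma 2.1 of [LWY21], that a large reward cannot be collected twice.

**Theorem 4.4.** *For all $S$ and $H$,*

$$\kappa(S,H)\le\min\left\{6S\left(22\max\left\{1,\frac{\ln H}{S-2}\right\}\right)^{S-2},\ (SH)^{1/3},\ \sqrt H\right\}.$$

*Proof.* Interpolating between $\delta$-close MDPs preserves Assumption 2.1. By Lemma 4.1, it suffices to bound the variation for one MDP and one policy. Lemma 4.2 gives the last two bounds.

For the first bound, discard the states that are unreachable in the transition graph. Call $(s,a)$ *large* if $r(s,a)>2S/H$; this forces $H>2S$. No successor of a large pair $(s,a)$ can reach $s$. Otherwise there would be a path of length less than $S$ from the support of $\mu$ to $s$, and a cycle of length at most $S$ through $(s,a)$. Some feasible trajectory would then visit $(s,a)$ at least $\lfloor H/S\rfloor\ge H/(2S)$ times, contradicting Assumption 2.1.

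Put $K=2(8/\alpha)^{S-2}H^\alpha$, and split the rewards into two kinds.

*Small rewards.* At any one time step, the rewards of the non-large pairs form a terminal payoff of size at most $2S/H$, in a chain of width $S$. By Lemma 4.3, the $H$ time steps together contribute variation at most $2SK$.

*Large rewards.* Fix a state $s$ that has a large pair, and keep only the rewards of the large pairs at $s$. The set $\mathcal L$ of states that can reach $s$ has at most $S-1$ elements, and it cannot be re-entered once left. Build a chain on $\mathcal L$ and two sinks as follows:

- A large pair $(s,a)$ leads to sink $1$ with probability $r(s,a)$, and otherwise to sink $0$.
- All other transitions are copied, except that leaving $\mathcal L$ or ending the episode leads to sink $0$.

Values and visit probabilities on $\mathcal L$ are unchanged. In the original chain, $d_t$ vanishes outside $\mathcal L$ and wherever a large pair at $s$ is used. So the original variation is at most that of the first $H$ steps of the new chain. This chain has sinks and width at most $S+1$, so Lemma 4.3 bounds that variation by $K$.

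The total is at most $3SK$. Take $\alpha=\min\{1,(S-2)/\ln H\}$ and use $8e<22$. ∎

## 5 Sensitive Policies

Both lower bounds use the same MDP $M_p$. Its states are $0,\dots,S-1$, it starts at $0$, and it has $S+2$ actions:

- $\mathsf{go}_j$ moves to state $j$.
- $\mathsf{flip}$ moves from $j$ to $j+1\bmod S$ with probability $p$, and otherwise stays.
- $\mathsf{collect}$ stays and pays $1/H$. No other action pays anything.

For $p,p'\in[0.4,0.6]$, the MDPs $M_p$ and $M_{p'}$ are $2.5|p-p'|$-close.

### 5.1 Few States

We first amplify a small difference in probability using layers of NOR gates.

**Lemma 5.1.** *Let $b\ge1$, let $k\ge0$ be an integer, and let $q,q'\in[e^{-b},0.6]$ satisfy $|\ln q-\ln q'|\ge b^{-k}$. There is a read-once NOR formula of depth at most $k+1$, with at most $e^{4b(k+1)}$ leaves, whose acceptance probabilities on independent Bernoulli$(q)$ and Bernoulli$(q')$ inputs differ by at least $0.3$.*

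*Proof.* Let a gate of level $i$ be true with probabilities $e^{-\psi_i}$ and $e^{-\psi_i'}$ in the two cases, where the leaves have level $0$. Put $\lambda_i=|\psi_i-\psi'_i|$. We maintain

$$\ln(1/0.6)\le\min\{\psi_i,\psi_i'\}\le b+1.$$

With fan-in $m$, we have $\psi_{i+1}=m\varphi(\psi_i)$, where $\varphi(\psi)=-\ln(1-e^{-\psi})$. For $\psi\ge\ln(1/0.6)$, we have $e^{-\psi}\le\varphi(\psi)\le1$ and $(\ln\varphi)'(\psi)\le-1$. Thus the larger of $\psi_{i+1},\psi'_{i+1}$ is at least $e^{\lambda_i}$ times the smaller.

While $\lambda_i<1$, choose the least $m$ that makes the smaller one at least $b$. This preserves the invariant, and it gives

$$m\le\lceil be^{b+2}\rceil\le e^{4b},\qquad\lambda_{i+1}\ge b(e^{\lambda_i}-1)\ge b\lambda_i.$$

So $\lambda_i\ge1$ for some $i\le k$.

For the root, choose the least $m$ that makes the larger exponent $u$ at least $1$. Then $u\le2$ and $m\le\lceil e^{b+1}\rceil\le e^{4b}$. The acceptance probabilities differ by at least $e^{-u/e}-e^{-u}\ge0.3$. ∎

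A policy can evaluate such a formula using one state per level, plus one more.

**Theorem 5.2.** *Let $S\le(\ln H)/20$ and $L=(\ln H/(4S))^{S-2}$. Some policy's values in $M_{0.4}$ and $M_{0.4+1/L}$ differ by at least $1/4$. Hence $\kappa(S,H)\ge L/10$.*

*Proof.* Apply Lemma 5.1 with $b=\ln H/(4S)\ge5$ and $k=S-2$. The policy scans the leaves from left to right on a fixed timetable. State $i\ge1$ means that the current gate of level $i$ is known to be false and is being skipped. State $0$ means that nothing is being skipped.

At each leaf, the policy flips if it is in state $0$, and otherwise stays put. It then closes the non-root gates that end at this leaf, in increasing order of level. Closing a gate of level $i$ maps $0\mapsto i+1$ and $i\mapsto0$, and fixes the other states. The composition of these maps takes one $\mathsf{go}$ step.

The scan lasts at most $2e^{4b(S-1)}\le H/10$ steps, and it ends in state $0$ exactly when the formula is true. In that case the policy collects for the remaining steps. Its values differ by at least $0.9\cdot0.3\ge1/4$. ∎

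### 5.2 Many States

Let $w=\min\{S,\sqrt H\}\ge C\ln^2H$, where $C$ is a large absolute constant. We construct a process $Z$ on $\{0,\dots,N\}$ that has few possible positions at each time. The parameters are:

- $D=\lceil\log_2H\rceil$ and $\eta=1/(200D)$;
- $g$, the power of two in $[32D,64D)$;
- $\ell_0$, the largest power of two that is at most $w/20$;
- $\ell_1$, the largest power of two with $\ell_1^3\le\ell_0H/8$;
- $N=9\ell_1$.

Then $g\le\ell_0\le\ell_1$ and $N=\Theta(\min\{(SH)^{1/3},\sqrt H\})$.

**Potentials.** In the spirit of [CW76], we describe the law of $Z$ by its *potential* $x\mapsto\mathbb E(x-Z)_+$. Every convex function on $\{0,\dots,N\}$ that vanishes at $0$ and has slopes in $[0,1]$ is a potential. Its second difference at an interior point is the mass there. We use two kinds of moves.

- *Transports.* If one potential lies below another and they agree at $N$, the two laws are in convex order. By Strassen's theorem [Str65], a Markov kernel that preserves conditional means then carries the first law to the second.
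- *Flips.* If mass $m$ at $x$ moves to $x\pm1$ by a fair coin, the potential rises by $m/2$ at $x$ and is unchanged elsewhere. Several sites may flip in the same move.

**Splines.** Let $B_\ell(x)$ be the coefficient of $z^x$ in $z(1+z+\dots+z^{\ell-1})^3$. It is nonnegative, is supported on $[1,3\ell-2]$, and satisfies

$$\sum_xB_\ell(x)=\ell^3,\qquad\sum_{j\in\mathbb Z}B_\ell(x-j\ell)=\ell^2,\qquad B_{2\ell}(x)=\sum_{j=0}^3\binom3jB_\ell(x-j\ell).\tag{4}$$

The middle identity holds because two of the three exponents determine the third modulo $\ell$. The last is multiplication by $(1+z^\ell)^3$. Multiplying instead by $(1-z)^2$ shows that the second differences of $B_\ell$ lie in $[-2,2]$.

**The Schedule.** We maintain a function $R$ and a grid $G$. Initially $R=0$, and $G$ consists of the multiples of $2\ell_1/g$ in $[0,N]$. Put

$$U(x)=\frac{x^2/2+R(x)}{N},$$

and let $U_G$ be the piecewise linear interpolant of $U$ on $G$. The process will always have potential $U_G$, so it will always lie in $G$. We call $\mathrm{Run}(\ell_1,3\ell_1)$ a total of $10D$ times.

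> **Procedure $\mathrm{Run}(\ell,c)$.**
>
> 1. *Refine.* Add $g^{-2}\sum_{j=-2}^2B_\ell(\cdot-c-j\ell)$ to $R$. At the same time, add to $G$ the multiples of $\ell/g$ in $[c,c+3\ell]$. If $\ell=\ell_0$, add all integers in this interval.
> 2. *Work.* If $\ell>\ell_0$, call $\mathrm{Run}(\ell/2,c+j\ell/2)$ for $j=0,1,1,1,2,2,2,3$. If $\ell=\ell_0$, add $\eta B_\ell(\cdot-c)$ to $R$ in $J=\lceil4\eta\ell_0^2\rceil$ equal instalments.
> 3. *Coarsen.* Remove the grid points that were new in Step 1.

The recursion has at most $D$ levels. The next lemma shows that its many small increments never distort $U$ much.

**Lemma 5.3.** *At all times, the second differences of $U$ lie in $[\frac1{2N},\frac3{2N}]$, and $U_G$ is a potential with $U_G(N)=N/2$.*

*Proof.* Call the sum of the coefficients in a nonnegative combination of shifted splines its *weight*. The eight children of a call make identical increments, up to the shifts in (4). By induction, a completed call at scale $\ell$ therefore adds a combination of shifts of $B_\ell$ alone. Its weight is that of *one* child plus $5/g^2$. So every completed call has weight at most $\eta+5D/g^2\le2\eta$.

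At any moment, $R$ is the sum of:

- at most $10D$ completed top-level calls;
- at most $8D$ completed children of unfinished calls;
- the refinements of the unfinished calls;
- at most one full set of instalments.

The total weight is at most $36D\eta+2\eta\le1/4$. Hence the second differences of $R$ lie in $[-\frac12,\frac12]$.

Finally, $R$ is supported in $[\ell_1,8\ell_1]$. So $U$ has the same endpoint values and endpoint slopes as $x^2/(2N)$, which gives the remaining claims. ∎

We now realize the schedule as a random process.

**Lemma 5.4.** *With fair coins, the schedule can be realized by at most $H/32$ transports and flip moves, with $|G|\le S/3$ throughout. The number $F$ of coin flips made by $Z$ has mean $c_0N^2$, where $c_0=1/7290$.*

*Proof.* Before a refinement, $G$ contains all multiples of $2\ell/g$ in $[c,c+3\ell]$, including both endpoints. On this interval, Lemma 5.3 gives

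$$U_G-U\le\frac3{2N}\cdot\frac{(2\ell/g)^2}{8}\le\frac{\ell^2}{Ng^2}.$$

By (4), the refinement raises $U$ by exactly $\ell^2/(Ng^2)$ there, and it lowers $U$ nowhere. So the new interpolant dominates the old one on the new grid, and hence everywhere. Coarsening also raises $U_G$, because $U$ is convex. Both steps are therefore transports.

An instalment changes $U$ only at points $x$ that lie in $G$ together with both their neighbours. It is realized by flipping mass

$$\frac{2\eta B_{\ell_0}(x-c)}{JN}\le\frac1{2N}$$

at each such $x$. By Lemma 5.3, this much mass is present.

There are $10D(\ell_1/\ell_0)^3$ calls at scale $\ell_0$, and each flips total mass $2\eta\ell_0^3/N$. Hence $\mathbb E[F]=\ell_1^3/(10N)=c_0N^2$.

There are at most three transports per call at scale $\ell_0$, and $\eta\ell_0^2\ge5$. So the number of moves is at most

$$10D(\ell_1/\ell_0)^3(J+3)\le50D\eta\,\ell_1^3/\ell_0\le H/32.$$

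Finally, $|G|\le3\ell_0+O(gD)\le S/3$ when $C$ is large. ∎

It remains to run this process with biased coins.

**Theorem 5.5.** *There are absolute constants $c,C>0$ with the following property. Suppose $\min\{S,\sqrt H\}\ge C\ln^2H$, and let $L=\min\{(SH)^{1/3},\sqrt H\}$. For every $0<\beta\le c/L$, some policy's value in $M_{1/2+\beta}$ exceeds its value in $M_{1/2-\beta}$ by at least $c\beta L$. Hence $\kappa(S,H)=\Omega(L)$.*

*Proof.* At each time, assign three MDP states to each grid point: one for resting, and two consecutive ones for flipping. A randomized policy samples the initial law in one $\mathsf{go}$ step, and it performs each transport in one $\mathsf{go}$ step.

A flip move takes three steps. With the prescribed probability, the policy enters the first flipping state of its site $x$. It then flips, and moves to site $x+1$ if the state advanced and to site $x-1$ otherwise.

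At the end, the policy moves to state $1$ with probability $Z/N$, and otherwise to state $0$. It then collects only in state $1$. The value is thus $\theta\,\mathbb E[Z_{\mathrm{end}}]/N$ for a fixed $\theta\in[\frac12,1]$. Transports preserve conditional means for every $p$, so in $M_{1/2\pm\beta}$,

$$\mathbb E[Z_{\mathrm{end}}]=N/2\pm2\beta\,\mathbb E[F].\tag{5}$$

With fair coins, $Z^2$ minus the number of flips so far is a submartingale. From any point on, the expected number of remaining flips is therefore at most $N^2$. It follows that $\mathbb E[F^2]\le2N^2\mathbb E[F]$, and the Paley–Zygmund inequality gives

$$\Pr[F\ge c_0N^2/2]\ge c_0/8.$$

This event is determined by the policy's own randomness and the first $N^2$ coin outcomes. By Pinsker's inequality, a bias $\beta$ changes its probability by at most $\sqrt2\beta N$. So for $\beta\le c_0/(32N)$, we still have $\mathbb E[F]\ge c_0^2N^2/32$.

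By (5), the two values differ by $\Omega(\beta N)=\Omega(\beta L)$. Some deterministic policy achieves at least the same difference. ∎

## 6 Applications

### 6.1 Queries in the Generative Model

With arbitrary transition probabilities, $\Omega(H)$ queries are necessary, as recalled in [LWY21]. The answer changes when rare transitions are excluded.

**Theorem 6.1.** *Let $0<\epsilon\le1$. Suppose the rewards are known and all nonzero entries of $P$ and $\mu$ are at least $p_0$. Then*

$$O\left(\frac{(1+\kappa(S,H))^2\log(SA)}{p_0\epsilon^2}\right)$$

*samples from $\mu$ and from each row of $P$ yield an $\epsilon$-oracle with probability $2/3$.*

*Conversely, let $A\ge S+2$ and $p_0\le0.4$, and let $\epsilon$ be below a small absolute constant. Then $\Omega(L^2/\epsilon^2)$ queries are necessary, with $L$ and the range of $S$ as in Theorem 5.2 or Theorem 5.5.*

*Proof.* By the multiplicative Chernoff bound and a union bound, the empirical MDP is $\epsilon/(1+\kappa)$-close to the true one. Its values therefore form an $\epsilon$-oracle.

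For the converse, either theorem gives a policy whose value in $M_p$ changes by a constant over a subinterval of $[0.4,0.6]$ of length $O(1/L)$. Subdividing this interval gives $p,p'$ at distance $O(\epsilon/L)$ where the values differ by at least $3\epsilon$. An $\epsilon$-oracle distinguishes $M_p$ from $M_{p'}$. Each query contributes $O(\epsilon^2/L^2)$ to the KL divergence, so Pinsker's inequality gives the bound. ∎

### 6.2 Storage and Privacy

We next count the MDPs that policies can tell apart. Define $\operatorname{dist}(M,M')=\max_\pi|V^\pi_M-V^\pi_{M'}|$.

**Theorem 6.2.** *For $0<\epsilon\le1$, there is a set $\mathcal N$ of MDPs that contains one within distance $\epsilon$ of every MDP, with*

$$\ln|\mathcal N|=O\left(S^3A\ln\ln H+S^2A\ln(1/\epsilon)\right).$$

*Conversely, if $S\ge6$, $A\ge2S$ and $\ln H\ge16S^2$, there are $\exp(\Omega(S^3A\ln\ln H))$ MDPs at pairwise distance at least $1/4$. In this range, storing a $0.1$-oracle takes $\Theta(S^3A\log\log H)$ bits.*

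*Proof.* *Covering.* Let $\delta=\epsilon/(3+3\kappa)$ and $\tau=\delta/(2SH)$. Partition $[0,1]$ into $[0,\tau)$ and intervals whose endpoints have ratio at most $1+\delta$. Group the MDPs by the intervals containing the entries of $P$, $\mu$ and $r$, and keep one MDP from each group.

There are at most $3S^2A$ entries and $O(\delta^{-1}\ln(SH/\delta))$ intervals. Theorem 4.4 therefore gives the stated size.

Consider two MDPs in the same group. In each, delete the probabilities below $\tau$ and renormalize. This preserves Assumption 2.1 and changes each value by at most $HS\tau=\delta/2$. The resulting distributions are $2\delta$-close, so exchanging them changes values by at most $2\delta\kappa$. Exchanging the rewards changes values by at most $\delta+H\tau$. The total is at most $\epsilon$.

*Packing.* Keep the actions $\mathsf{go}_j$ and $\mathsf{collect}$, and reserve the first $\lfloor S/2\rfloor$ states for evaluating formulas. Pair up as many of the other states as possible, and call these $h\ge2$ states *scratch states*. Put

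$$k=\lfloor S/2\rfloor-2,\qquad b=\frac{\ln H}{4S}\ge\sqrt{\ln H}\ge4S.$$

At a scratch state, each of the other $A-S-1$ actions moves to the two members of each pair with probabilities $(1\pm x)/h$. Here $x$ is a multiple of $2b^{-k}$ in $[0,0.2]$, chosen separately for each state, action and pair. At all other states, these actions are self-loops. There are $\Omega(S^2A)$ parameters, each with at least $b^k/10\ge b^{k/4}$ choices. This gives the stated number of MDPs.

Two distinct members differ in some probability $P(s'\mid s,a)=(1+x)/h\in[e^{-b},0.6]$, and its logarithms differ by at least $b^{-k}$. Evaluate the formula of Lemma 5.1 as in Theorem 5.2. To sample a leaf, go to $s$, play $a$, and test whether the result is $s'$. The scan takes at most $3e^{4b(k+1)}\le3\sqrt H$ steps, so the values differ by at least $1/4$.

For storage, the index of a member of $\mathcal N$ is enough. No $0.1$-oracle serves two members of the packing. ∎

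For privacy we follow [VBKW20] and regard each episode as a user. A user specifies an initial state and the responses to every sequence of actions. Users are drawn independently, so that their responses follow the MDP. A learner is *$\rho$-private* if replacing one user changes the probability of any set of final outputs by a factor of at most $e^\rho$.

**Theorem 6.3.** *Fix $S\ge6$, $A\ge2S$ and $0<\epsilon\le0.1$. For $0<\rho\le1$ and all large $H$, a $\rho$-private learner needs $\Theta(\rho^{-1}\log\log H)$ episodes to output an $\epsilon$-oracle with probability $2/3$.*

*Proof.* For the lower bound we use the packing argument of [HT10]. With $K$ episodes, the output laws under any two MDPs are within a factor $e^{\rho K}$ of each other. The members of the packing in Theorem 6.2 have disjoint sets of correct outputs. Their number is therefore at most $\frac32e^{\rho K}$.

For the upper bound we use sample-and-aggregate [NRS07]. By Theorem 1.2 of [LWY21], $(SA)^{O(S)}/\epsilon^5$ episodes yield an $(\epsilon/8)$-oracle with probability at least $0.9$. Run that algorithm on $m$ disjoint groups of users.

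Let $\mathcal N$ be the cover of Theorem 6.2 at radius $\epsilon/8$. The *score* of $M'\in\mathcal N$ is the number of runs whose estimates are all within $\epsilon/4$ of the values in $M'$. Output $M'$ with probability proportional to $e^{\rho\cdot\mathrm{score}/2}$. One user changes each score by at most $1$, so this is $\rho$-private [MT07].

When $m$ exceeds a suitable constant, at least $0.8m$ runs are accurate with probability at least $0.9$. In that event, some member of $\mathcal N$ scores at least $0.8m$, while every member at distance more than $\epsilon$ from the truth scores at most $0.2m$. A wrong output then has probability at most $|\mathcal N|e^{-0.3\rho m}$. Thus $m=O(\rho^{-1}\ln|\mathcal N|)$ suffices. ∎

### 6.3 The Coin Problem

A read-once branching program of width $w$ and length $n$ reads $n$ bits in order and has at most $w$ states at each time. It *detects bias $\beta$* if its acceptance probabilities on independent Bernoulli$(\frac12\pm\beta)$ bits differ by at least $1/3$.

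**Corollary 6.4.** *Let $\beta$ be sufficiently small. A program that detects bias $\beta$ has $wn=\Omega(\beta^{-3})$. If $\beta\le n^{-c}$ for a constant $c>0$, it also has $w=\Omega(\log n)$. Conversely, for $C\ln^2(1/\beta)\le w\le1/\beta$, with $C$ a large absolute constant, width $O(w)$ and length $O(\beta^{-3}/w)$ suffice.*

*Proof.* Under the two coins, a program defines $8\beta$-close terminal chains. Lemmas 4.1 and 4.2 give $1/3\le8\beta(wn)^{1/3}$.

Next, assume $3\le w\le\ln n$ and put $x=\ln n/(w-2)$. Lemmas 4.1 and 4.3, with $\alpha=1/x$, give $1/3\le16\beta\,n^{\ln(22x)/x}$. If $\beta\le n^{-c}$, this bounds $x$ by a constant.

For the converse, apply Theorem 5.5 with $S=w$ and with $H$ a sufficiently small constant multiple of $\beta^{-3}/w$. Then $L=\Theta(1/\beta)$, and the condition on $\beta$ holds. The resulting deterministic policy is a program of width $w$ whose acceptance probabilities differ by a positive constant. Repeating it a constant number of times and counting acceptances raises the difference to $1/3$. ∎
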